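# The Sample Cost of Measurement Noise in Learning DAGs with Few Root Causes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many samples are needed, in the worst case, to learn a directed acyclic graph (DAG) in the noisy few-root-causes model of Misiakos, Wendler and Püschel. We assume i.i.d. bounded root causes of a fixed known law, Gaussian input and measurement noise of fixed known positive variances, and edge weights bounded away from zero and infinity. For the sparse nonnegative root causes of that model, $d$ nodes and bounded average degree, the minimax sample size for exact recovery is $\Theta(d^{5/2}\sqrt{\log d})$. Without measurement noise it is $\Theta(d\log d)$. The exponent is set by the first nonzero cumulant of the root causes beyond the variance. It becomes $8/3$ for sparse symmetric root causes and $3$ for Gaussian input. For every number of edges between $d$ and $d^2$ we find the rate up to a factor $\log d$, and for DAGs of unrestricted density it is $\Theta(d^4\log d)$. The lower bounds hold for all estimators, and the upper bounds are attained in polynomial time.

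## 1 Introduction

We study the recovery of a weighted DAG from noisy measurements at its nodes. Misiakos et al. (2023) proposed a linear structural equation model (SEM) in which an approximately sparse input, the root causes, spreads along the edges and is then measured with noise. Their theory leaves out the last step. Identifiability is proved without measurement noise, and exact recovery is proved without any noise, from exponentially many samples. For the full model they show that the noise is small compared with the root causes if the weights and the average degree are bounded.

One may therefore hope for a guarantee under which, on such graphs, measurement noise increases the sample size only by a constant factor. We show that there is none, for any algorithm, and we find the best guarantee that does hold. The increase is by a factor $d^{3/2}$, up to logarithms. Few root causes help, since Gaussian input would make it $d^2$, and the property responsible for the gain is their skewness.

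**Contributions.** All results are worst-case rates as $d\to\infty$. The root cause law, the Gaussian noise levels and the range of the weights are fixed and known.

- We prove that the minimax sample size for bounded average degree is of order $d^{3-1/s}(\log d)^{1/s}$. Here $s+1$ is the order of the first nonzero cumulant of the root causes beyond the variance. The root causes of Misiakos et al. have $s=2$.
- For at most $m$ edges, $d\le m\le d^2$, we prove that it is $dm\min\{d,m^{1-1/s}\}$ up to a factor $\log d$. The bounds match up to constants if $m\ge d^{1+\epsilon}$ for a fixed $\epsilon>0$.
- We construct sparse DAGs in which measurement noise hides an edge of constant weight. With the default parameters of Misiakos et al., they meet the negligible-noise criterion of that paper in expectation.
- We give a polynomial-time estimator for the upper bounds. It projects out the strongest noise directions and uses powers of the remaining residuals as instruments. It needs no faithfulness assumption and no bound on a condition number.

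## 2 Linear SEMs with Measurement Noise

We state the model and then explain informally where the exponent $5/2$ comes from.

**DAGs.** Fix $0<\alpha<\beta$. Let $\mathcal D(d,m)$ be the set of weighted adjacency matrices $A$ of DAGs on $\{1,\dots,d\}$ with at most $m$ edges, each with $\alpha\le|A_{ij}|\le\beta$. The topological order is unknown. We write $W=I-A$, so that $W^{-1}=I+A+\dots+A^{d-1}$ is the reflexive-transitive closure. Throughout, $d\le m\le d^2$ and $d$ is sufficiently large.

**Data.** The samples are independent copies of the row vector

$$X=\xi W^{-1}+\sigma Z,\qquad \xi=C+N_c. \tag{1}$$

The root causes $C_1,\dots,C_d$ are i.i.d. and bounded, $N_c\sim\mathcal N(0,\sigma_c^2I)$ with $\sigma_c>0$, and $Z\sim\mathcal N(0,I)$. The three vectors are independent. This is the model of Misiakos et al. with measurement noise $N_x=\sigma Z$.

**Definition 1.** The sample complexity $n^*(d,m)$ is the least $n$ for which some estimator, given $n$ samples, returns the exact edge set with probability at least $2/3$ for every $A\in\mathcal D(d,m)$. The estimator may depend on $m,\alpha,\beta,\sigma,\sigma_c$ and the law of $C_1$.

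**Notation.** Random data vectors are rows and coefficient vectors are columns. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. For random variables, $\|\cdot\|_p$ is the $L^p$ norm. Entrywise powers are written $V^{\circ k}$. Constants in $\lesssim$ and $\asymp$ depend only on $\alpha,\beta,\sigma,\sigma_c$ and the law of $C_1$. We often use that $\|W\|_F^2\lesssim m$ and that every row and column of $W$ has squared norm $\lesssim d$.

### 2.1 Cumulants of the root causes

Let $v=\operatorname{Var}\xi_1$ and let $\kappa_k$ be the $k$-th cumulant of $\xi_1$.

**Definition 2.** Let $s\ge2$ be the least integer with $\kappa_{s+1}\ne0$. If there is none, then $\xi_1$ is Gaussian, and we put $s=\infty$ and $1/s=0$.

In Misiakos et al., $C_1$ is uniform on $[0,1]$ with probability $p$ and zero otherwise. Then $\kappa_3=p(1-p)^2/4$, so $s=2$ for $0<p<1$. If $C_1$ is symmetric and nonzero with probability $0<p<1/3$, then $\kappa_3=0<\kappa_4$, so $s=3$.

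The defaults of that paper are $p=0.1$, $\sigma=\sigma_c=0.01$, $[\alpha,\beta]=[0.1,0.9]$ and $m=4d$. Its criterion asks that the entries of $N_c+\sigma ZW$ be on average smaller than $0.1$ times the average nonzero root cause, which is $1/2$. For every $A\in\mathcal D(d,4d)$, their expected average magnitude is at most $0.01\sqrt{2+4\cdot0.81}<0.023$. So the whole class meets the criterion in expectation.

### 2.2 Example: A hidden edge

Let $s=2$. About $\sqrt d$ *hubs* all feed the same $\sqrt d$ *relays*. Each relay has about $\sqrt d$ further parents, called *masks*. A *target* node has about $d$ parents, among them the relays and their masks. The graph has $O(d)$ edges.

Now add to the equation of the target a signed average $S$ of the relays' inputs. The result is again a linear SEM. The weights from the hubs to the target change by a constant, so edges can appear or disappear.

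Three effects make the change hard to see. First, $S$ has variance of order $d^{-1/2}$. Second, the residual of the target collects measurement noise of variance about $d$ from its parents. Third, only a fraction of order $1/d$ of the variance of $S$ can be predicted from the other nodes. The noise of the hubs blocks linear prediction, and the noise of the masks blocks nonlinear prediction. One sample thus carries information of order $d^{-1/2}\cdot d^{-1}\cdot d^{-1}=d^{-5/2}$. Appendix A makes this precise.

## 3 Learning the DAG

We first state the rates and then describe the estimator behind the upper bounds.

### 3.1 Sample complexity

**Theorem 1 (Bounded average degree).** *Let $\sigma>0$ and fix an integer $\lambda\ge1$. Then, with constants that may also depend on $\lambda$,*

$$n^*(d,\lambda d)\asymp d^{\,3-1/s}(\log d)^{1/s}.$$

**Theorem 2 (Any number of edges).** *Let $\sigma>0$ and $n_0=dm\min\{d,m^{1-1/s}\}$. Then*

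$$n_0\log(2m/d)\lesssim n^*(d,m)\lesssim n_0\log d.$$

For comparison, we record the rate without measurement noise.

**Proposition 3.** *If $\sigma=0$, then $n^*(d,m)\asymp d\log d$.*

*Proof.* See Appendix A for the lower bounds in the theorems, Appendix B for the upper bounds, and Appendix C for the proposition. ∎

The table lists the order of $n^*$ in the main cases.

| Measurement noise | Root causes | $m=\lambda d$ | All DAGs |
|---|---|---|---|
| $\sigma=0$ | any bounded law | $d\log d$ | $d\log d$ |
| $\sigma>0$ | Misiakos et al. ($s=2$) | $d^{5/2}(\log d)^{1/2}$ | $d^4\log d$ |
| $\sigma>0$ | sparse symmetric ($s=3$) | $d^{8/3}(\log d)^{1/3}$ | $d^4\log d$ |
| $\sigma>0$ | none ($s=\infty$) | $d^3$ | $d^4\log d$ |

### 3.2 The estimator

**Centering.** Replace each triple of samples by $(2X^{(1)}-X^{(2)}-X^{(3)})/\sqrt6$. This removes the mean and multiplies $\kappa_k$, for $k\geq2$, by $(2^k+2(-1)^k)/6^{k/2}>0$. The new data follow (1) with the same $A,\sigma,\sigma_c,v,s$. In the upper bounds we therefore assume $\mathbb E\xi=0$.

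**Pilot.** Let $\hat\Sigma$ be the empirical mean of $X^TX$, minus $\sigma^2I$. If $\hat\Sigma$ is not positive definite, return the zero matrix. Otherwise start with $R=\emptyset$. For each $j\notin R$, minimize $x^T\hat\Sigma x$ over the vectors $x$ supported on $R\cup\{j\}$ with $x_j=1$. Choose the $j$ with the smallest minimum, store its minimizer as column $j$ of a matrix $\hat W$, add $j$ to $R$, and repeat. The pilot estimate of $A$ is $I-\hat W$.

**Correction.** This step is used for $s<\infty$ and has a parameter $\Lambda\ge1$. Fix $i\ne j$ and let $R$ be the set of nodes chosen before $j$. If $i\notin R$, estimate $A_{ij}$ by zero. Otherwise let $B=\hat W_{:,R}$, and let $P$ project onto the eigenvectors of $B^TB$ with eigenvalue above $\Lambda$. Put $Q=I-P$. Let $b$ be the vector $(\hat W_{ik})_{k\in R}$ with its entries clipped to $[-1-\beta,1+\beta]$, and put

$$a=b-Q^{\circ s}b.$$

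For two fresh samples $X,X'$, set $T=X\hat We_j$ and $\zeta=(X+\mathrm iX')BQ$, where $\mathrm i^2=-1$. Define

$$\Phi=\frac{(XBa)\,T-\sigma^2\langle Ba,\hat We_j\rangle}{v},\qquad \Psi=\frac{T}{\kappa_{s+1}}\sum_{k\in R}b_k\operatorname{Re}(\zeta_k^s). \tag{2}$$

We estimate $A_{ij}$ by $-\hat W_{ij}$ plus empirical estimates of $\mathbb E\Phi$ and $\mathbb E\Psi$. An edge is reported if the final estimate exceeds $\alpha/2$ in magnitude.

The projection keeps the second moment of $\Psi$ within order $dm\Lambda^{s-1}$. It also creates a bias, which $\Phi$ repairs with a second moment of order $dm^2/\Lambda$. Balancing these two terms gives the exponents. All steps take polynomial time, counting arithmetic operations and eigendecompositions.

## 4 Related work

**Few root causes.** Model (1) and the SparseRC algorithm are due to Misiakos et al. (2023). Misiakos and Püschel (2025) treat time series and prove consistency for Laplace input, without measurement noise. The noise-free problem is close to square dictionary learning, for which Spielman et al. (2012) prove uniqueness from $O(d\log d)$ samples with sparse symmetric coefficients.

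**Sample complexity of linear SEMs.** Equal input variances make the DAG identifiable (Peters and Bühlmann, 2014). For Gaussian models with in-degree $q$ and bounded condition number, Gao et al. (2022) give the rate $q\log(d/q)$. The closest work is that of Daskalakis et al. (2025). They remove the condition number and show, with bounds that match up to a factor $q$, that the outgoing weights of a node govern the sample size. Our hubs and Proposition 3 rest on the same effect. In these papers the nodes are observed exactly.

**Measurement error.** Zhang et al. (2018) and Yang et al. (2022) characterize what is identifiable in linear non-Gaussian models with measurement error. Saeed et al. (2020) give a consistent method for the Markov equivalence class. Subtracting a known noise covariance is standard (Loh and Wainwright, 2012) and was applied to DAGs by Loh and Bühlmann (2014). Our pilot combines it with the ordering rule of Chen et al. (2019). We know of no earlier matching bounds, in terms of $d$ and $m$, for DAG learning under measurement error.

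**Higher moments.** The use of higher moments as instruments for mismeasured regressors goes back to Geary (1942); see also Lewbel (1997) and Erickson and Whited (2002). That work concerns fixed dimension, where such moments provide identification. Here the covariance already identifies $A$, and higher moments change the exponent of $d$. Lemma 5 uses the Hermite expansion familiar from moment matching for Gaussian mixtures (Wu and Yang, 2020). Lemma 7 is a standard form of Bonami's lemma (O'Donnell, 2014).

## 5 Broader Impact and Limitations

The results show that a small average noise level does not by itself justify trust in individual learned edges. They have four limitations. (a) The hard DAGs have some nodes of large degree and specially chosen signed weights, so the lower bounds say nothing about typical Erdős–Rényi graphs. (b) The constants in the lower bounds vanish as $\sigma$ or $\sigma_c$ tends to zero, and we make no claim about a particular finite $d$. (c) The upper bounds use identically distributed inputs and known noise parameters. The lower bounds of course persist when these parameters are unknown. (d) A gap of at most $\log d$ remains when $m/d$ is unbounded but equal to $d^{o(1)}$.

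## 6 Conclusion

We found the worst-case sample complexity of the few-root-causes model with Gaussian measurement noise of known level. For bounded average degree, this noise raises it from $d\log d$ to $d^{5/2}\sqrt{\log d}$. No refinement of SparseRC, and no other method, can have a better uniform guarantee on this class. The rate is attained by exploiting the skewness of the root causes, which saves a factor $\sqrt{d/\log d}$ over Gaussian input.

## Appendix A: Lower bounds

We reduce the problem to testing, construct the DAGs, and bound their $\chi^2$-divergences. Let $\mathbb P_A$ be the law of one sample. Note that $\xi_1$ is sub-Gaussian, being the sum of a bounded and a Gaussian variable.

### A.1 Two lemmas

**Lemma 4.** *Let $A_0,\dots,A_k\in\mathcal D(d,m)$ have distinct edge sets, with $\chi^2(\mathbb P_{A_j}\|\mathbb P_{A_0})\le x$ for all $j\geq 1$. Then $n^*(d,m)\ge\log(4k/3)/x$.*

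*Proof.* Take an estimator that succeeds with $n$ samples. For some $j\ge1$, it outputs the edge set of $A_j$ with probability at most $1/(3k)$ under $A_0$. Under $A_j$ it does so with probability at least $2/3$. Cauchy–Schwarz gives $(2/3)^2\le(1+x)^n/(3k)$. ∎

The next lemma bounds the benefit of nonlinear denoising under heavy noise.

**Lemma 5.** *Let $\xi_0=\xi_1-\mathbb E\xi_1$, let $G\sim\mathcal N(0,1)$ be independent of it, and for $L>0$ put*

$$h=\mathbb E[\,\xi_0-vG/L\mid \xi_0+LG\,].$$

*If $s=\infty$, then $h=0$. If $s<\infty$, then $\mathbb Eh^2\lesssim L^{-2s}$ for all sufficiently large $L$.*

*Proof.* The variables $\xi_0-vG/L$ and $\xi_0+LG$ are uncorrelated, which settles the Gaussian case.

Let $s<\infty$. Put $y=\xi_0/L$ and regard $h$ as a function of $z=G+y$. The density of $z$ with respect to the standard Gaussian measure $\gamma$ is $g(z)=\mathbb E_y e^{zy-y^2/2}$. By Jensen's inequality, $g\ge e^{-v/(2L^2)}\ge1/2$. Moreover,

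$$h(z)g(z)=\mathbb E_y\big[(Ly-v(z-y)/L)\,e^{zy-y^2/2}\big].$$

For fixed $y$, the integrand has $L^2(\gamma)$ norm at most $(L|y|+v\sqrt{1+y^2}/L)e^{y^2/2}$. This is integrable for large $L$, so $hg\in L^2(\gamma)$.

Let $\mathrm{He}_k$ be the monic Hermite polynomials and $\mu_k=\mathbb E\xi_0^k$. For fixed $y$ we have $\mathbb E\,\mathrm{He}_k(G+y)=y^k$ and $\mathbb E\,G\,\mathrm{He}_k(G+y)=ky^{k-1}$. Therefore

$$c_k:=\int hg\,\mathrm{He}_k\,d\gamma=\mathbb E\big[(\xi_0-vG/L)\,\mathrm{He}_k(G+y)\big]=\frac{\mu_{k+1}-kv\mu_{k-1}}{L^k}$$

for $k\ge1$, and $c_0=0$. The moments of $\xi_0$ up to order $s$ are those of $\mathcal N(0,v)$, so $c_k=0$ for $k<s$. By sub-Gaussianity, $c_k^2\le k!\,(K/L^2)^k$ for a constant $K$. For $L^2\ge2K$, Parseval's identity gives

$$\mathbb Eh^2=\int h^2g\,d\gamma\le2\int(hg)^2d\gamma=2\sum_{k\ge s}\frac{c_k^2}{k!}\lesssim L^{-2s}.\qquad∎$$

### A.2 The construction

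Put $w=(\alpha+\beta)/2$ and $\eta=(\beta-\alpha)/(2+2w)<1$. A weight $\pm w$ remains admissible if it is changed by at most $\eta\max\{1,w\}$.

**Sizes.** Let $[x]$ be the largest power of two not exceeding $\max\{1,x\}$. Given $\Lambda$ with $m/d\le\Lambda\le\sqrt m$, set

$$\ell=[\eta\Lambda/16],\qquad t=[m/(8\Lambda)],\qquad D=[d/8].$$

Then $\ell\asymp\Lambda$, $t\asymp m/\Lambda$, $D\asymp d$ and $t\le D$. Since $t\ge\sqrt m/16\ge\Lambda/16$, we also have $\ell\le\eta t$ for large $d$.

Let $1\le J\le\min\{D,m/d\}$ be an integer, and let $q\le t/2$ be a power of two. Let $\Omega\in\{\pm1\}^{\ell\times q}$ satisfy $\Omega^T\Omega=\ell I$, and denote its rows by $\omega_i^T$. Define the $q\times t$ matrix

$$\Pi=I_q\otimes(1,-1,\dots,1,-1).$$

Its rows sum to zero, and $\Pi\Pi^T=(t/q)I$. Write $H_k$ for a Hadamard matrix of order $k$, and let $H=I_{t/\ell}\otimes H_\ell$.

**Base graph.** The matrix $A_0$ is $w$ times the following blocks and is zero elsewhere.

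| from \ to | $t$ relays | $J$ targets |
|---|---|---|
| $\ell$ hubs | $\Omega\Pi$ | $F_1$ |
| $t$ inner masks | $H$ | $F_2$ |
| $D$ outer masks | $0$ | $F_3$ |
| $t$ relays | $0$ | all ones |

Here $F_3$ consists of the first $J$ columns of $H_D$, and $F_2$ of the first $t$ rows of $F_3$. The block $F_1$ is specified below. At most $5D\le d$ nodes are used, and the others are isolated. Even if $F_1$ has no zero entry, the number of edges is at most $2\ell t+4JD\le m/4+m/2$.

**Alternatives.** For a hub $i$ and a target $j$, let $u$ equal $\Pi^T\omega_i/t$ on the relays and zero elsewhere. Put $W_0=I-A_0$ and

$$A^{ij}=A_0+W_0ue_j^T. \tag{3}$$

Only weights of edges into $j$ change. Those from relays change by $\pm1/t$, and those from inner masks by at most $w\ell/t$, so both remain admissible. Those from outer masks do not change. The weight from hub $i'$ changes by $-w\langle\omega_{i'},\omega_i\rangle/q$. We use two families.

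- *Family I.* Take $q=1$, let $\Omega$ be all ones, and let $F_1=0$. For $j=1,\dots,J$, the alternative $A^{1j}$ gains the edges from the hubs to target $j$, with weight $-w$.
- *Family II.* Take $J=1$, let $F_1$ be all ones, and require $|\langle\omega_i,\omega_{i'}\rangle|\le\eta q$ for $i\ne i'$. For $i=1,\dots,\ell$, the alternative $A^{i1}$ loses exactly the edge from hub $i$ to the target.

In each family, all matrices lie in $\mathcal D(d,m)$ and have distinct edge sets.

### A.3 The divergence

**Lemma 6.** *Let $\sigma>0$. If $s<\infty$ and $\ell$ is sufficiently large, then in both families*

$$\chi^2(\mathbb P_{A^{ij}}\|\mathbb P_{A_0})\lesssim\frac1{tD}\Big(\ell^{-s}+\frac q{t\ell}\Big).$$

*If $s=\infty$, the bound holds for all $\ell$, without the term $\ell^{-s}$.*

*Proof.* **Step 1: Residuals.** Under $A^{ij}$, the vector $X^\circ=X-\sigma Z$ satisfies $X^\circ W_0=\xi+(X^\circ W_0u)e_j^T$. Multiplying by $u$ and using $u_j=0$ gives $X^\circ W_0u=\xi u$. Hence

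$$XW_0=\xi+Se_j^T+\sigma ZW_0,\qquad S=\xi u. \tag{4}$$

Under $A_0$ the term $Se_j^T$ is absent. The entries of $u$ sum to zero, so subtracting $\mathbb E\xi$ from $\xi$ does not change $S$. We may thus assume that $\xi$ is centered.

**Step 2: A simpler experiment.** Call all nodes other than relays and targets sources. Let $N$ be the sum of $\sigma ZW_0$ and the restriction of $N_c$ to the sources. For $z\in\mathbb R^d$,

$$\operatorname{Var}(Nz)\ge\sum_{k\text{ source}}\big(\sigma_c^2z_k^2+\sigma^2(z_k-(A_0z)_k)^2\big)\ge\tau^2\sum_{k\text{ source}}(A_0z)_k^2,$$

where $\tau^2=\sigma^2\sigma_c^2/(\sigma^2+\sigma_c^2)$.

Let $x$ and $y$ be the relay and target parts of $z$. Let $F$ be $F_1$ stacked on $F_2$, so that $\|F\|^2\le\ell+D\le2D$. Using $|f+g|^2\ge|f|^2/5-|g|^2/4$, we get

$$\frac1{w^2}\sum_{k\text{ source}}(A_0z)_k^2=\left|\binom{\Omega\Pi}{H}x+Fy\right|^2+D|y|^2\ge\frac\ell5\big(|\Pi x|^2+|x|^2\big)+\frac D2|y|^2.$$

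Put $L^2=\tau^2w^2\ell/5$ and $M^2=\tau^2w^2D/2$. Let $G\in\mathbb R^t$, $G_0\in\mathbb R^q$ and $G'\in\mathbb R^J$ be independent standard Gaussian vectors, independent of $\xi$. Consider the vector that equals $0$ on the sources, $L(G+G_0\Pi)$ on the relays and $MG'$ on the targets. We have shown that its covariance is dominated by that of $N$. So $N$ is distributed as this vector plus an independent Gaussian vector.

Consequently, $XW_0$ can be generated from

$$Y=\xi_{\rm relays}+L(G+G_0\Pi)\qquad\text{and}\qquad MG'+Se_j^T \tag{5}$$

by adding an independent vector whose law is the same under both hypotheses. Under $A_0$ the term $Se_j^T$ is again absent. By data processing, it suffices to bound the divergence for (5).

**Step 3: The divergence of a mixture.** The law of $Y$ is the same under both hypotheses. Given $Y$, coordinate $j$ of the second vector in (5) is a Gaussian location mixture. Let $S'$ be a copy of $S$ that is conditionally independent of $S$ given $Y$. Integrating the squared likelihood ratio gives $1+\chi^2=\mathbb Ee^{SS'/M^2}$.

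Let $\phi(x)=e^x-1-x$. Then $\phi(SS'/M^2)\le\phi(S^2/M^2)+\phi(S'^2/M^2)$. Since $|u|^2=1/t$, sub-Gaussianity gives $\mathbb ES^{2k}\le k!\,(K/t)^k$ for a constant $K$. Thus $\mathbb E\phi(S^2/M^2)\lesssim(tM^2)^{-2}$, and

$$\chi^2\lesssim\frac{\|\mathbb E[S\mid Y]\|_2^2}{M^2}+\frac1{(tM^2)^2}. \tag{6}$$

**Step 4: Predicting $S$.** Indexing the relays by $c$, write

$$S=\sum_cu_c(\xi_c-vG_c/L)+\frac vL\sum_cu_cG_c.$$

Condition the first sum on $G_0$ and all $\xi_c+LG_c$, which together determine $Y$. The result is $\sum_cu_ch_c$, where the $h_c$ are independent copies of the centered variable $h$ of Lemma 5. So the conditional expectation of the first sum given $Y$ has squared norm at most $\mathbb Eh^2/t$.

For the second sum, note that $\sum_cu_cG_c-G_0\omega_i/t$ is uncorrelated with $G+G_0\Pi$, because $u=\Pi^T\omega_i/t$. It is therefore independent of $Y$. Hence

$$\mathbb E\Big[\sum_cu_cG_c\Bigm| Y\Big]=\frac1t\,\mathbb E[G_0\omega_i\mid Y],$$

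which has squared norm at most $q/t^2$. Altogether,

$$\|\mathbb E[S\mid Y]\|_2^2\lesssim\frac{\mathbb Eh^2}t+\frac q{t^2L^2}.$$

Insert this into (6), and use Lemma 5, $L^2\asymp\ell$ and $M^2\asymp D$. The last term of (6) is absorbed because $D\ge\ell$. ∎

### A.4 Proof of the lower bounds

**Theorem 2.** Use Family I with $\Lambda=\max\{m^{1/s},m/d\}$ and $J=\lceil m/(16d)\rceil$. We have $t\ell\asymp m$. For finite $s$, also $\ell\to\infty$ and $\ell^{-s}\lesssim1/m$. Lemma 6 gives $\chi^2\lesssim\Lambda/(dm^2)=1/n_0$. By Lemma 4,

$$n^*(d,m)\gtrsim n_0\log(4J/3)\gtrsim n_0\log(2m/d).$$

**Theorem 1.** Since $n^*$ is nondecreasing in $m$, we may take $m=d$. The case $s=\infty$ follows from Theorem 2. For finite $s$, use Family II with $\Lambda=(d/\log d)^{1/s}$. Let $q$ be the least power of two with $q\ge8\eta^{-2}\log\ell$. Then $q\asymp\log d$ and $q\le t/2$.

To obtain $\Omega$, draw $q$ columns of $H_\ell$ independently and uniformly. A column repeats with probability at most $q^2/\ell$. The inner product of two distinct rows of $\Omega$ is a sum of $q$ independent fair signs. By Hoeffding's inequality, its magnitude exceeds $\eta q$ with probability at most $2e^{-\eta^2q/2}\le2\ell^{-4}$. A union bound shows that a suitable $\Omega$ exists for large $d$.

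Now $\ell^{-s}\asymp q/(t\ell)\asymp(\log d)/d$, so Lemma 6 gives $\chi^2\lesssim\Lambda(\log d)/d^3$. There are $\ell$ alternatives, and $\log\ell\asymp\log d$. Lemma 4 gives

$$n^*(d,d)\gtrsim d^3/\Lambda=d^{3-1/s}(\log d)^{1/s}.\qquad∎$$

## Appendix B: Upper bounds

We analyze the pilot, then the correction, and finally choose the parameters. Recall that $\xi$ is centered.

### B.1 The pilot

**Lemma 7.** *Let $f$ be a real polynomial of degree at most $q$ in independent variables, each distributed as $\xi_1$ or $\mathcal N(0,1)$. Then $\|f\|_4\le K_q\|f\|_2$, where $K_q$ does not depend on the number of variables.*

*Proof.* Let $p_1,\dots,p_q$ be the orthonormal polynomials of degrees $1,\dots,q$ for either law. Put $K=4q\max\|p_k\|_4^2$, with the maximum over $k$ and both laws. We prove $\|f\|_4^2\le K^{\deg f}\|f\|_2^2$ by induction on the number of variables.

Write $f=f_0+g$ with $g=\sum_{k\ge1}p_k(x)f_k$, where $x$ is the last variable and no $f_k$ involves $x$. We have $\mathbb Ef_0^3g=0$ and $4f_0g^3\le2f_0^2g^2+2g^4$. Hence

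$$\mathbb Ef^4\le\mathbb Ef_0^4+8\,\mathbb Ef_0^2g^2+3\,\mathbb Eg^4\le\big(\|f_0\|_4^2+4\|g\|_4^2\big)^2.$$

Also $4\|g\|_4^2\le K\sum_{k\ge1}\|f_k\|_4^2$. The claim follows from the induction hypothesis, since $\deg f_k<\deg f$ for $k\ge1$ and $\|f\|_2^2=\sum_{k\ge0}\|f_k\|_2^2$. ∎

Define $\Delta=W^T\hat\Sigma W/v-I$, and define $U$ by $\hat W=W(I+U)$.

**Lemma 8.** *If $\|\Delta\|\le\min\{1,\alpha^2\}/4$, then the pilot chooses the nodes in a topological order. Moreover, $Ue_j$ is supported on the nodes chosen before $j$, and $|Ue_j|\le2|\Delta e_j|$.*

*Proof.* For $x=Wy$ we have $x^T\hat\Sigma x=v\,y^T(I+\Delta)y$, so $\hat\Sigma$ is positive definite. Suppose inductively that $R$ contains all parents of its members. Then $W$ maps the vectors supported on $R$ bijectively onto themselves. For a candidate $j$, the feasible $y$ are thus $W^{-1}e_j$ plus any vector supported on $R$.

If all parents of $j$ lie in $R$, these are the vectors $e_j+u$ with $u$ supported on $R$. The minimum is then at most $v(1+\|\Delta\|)$. It is attained at $u=-(I+\Delta_{RR})^{-1}\Delta_{Rj}$, which has norm at most $2|\Delta e_j|$. Such a candidate always exists.

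Otherwise, let $i$ be the last parent of $j$ outside $R$ in a topological order of $A$. All descendants of $i$ lie outside $R$, so the edge is the only directed path from $i$ to $j$. Every feasible $y$ then has $y_j=1$ and $y_i=A_{ij}$. The minimum is at least $v(1-\|\Delta\|)(1+\alpha^2)>v(1+\|\Delta\|)$, so this $j$ is not chosen. ∎

Suppose that the pilot uses $n$ samples. The matrix $v\Delta$ is the error of the empirical second moment matrix of $XW=\xi+\sigma ZW$. This vector has covariance $\Gamma=vI+\sigma^2W^TW$, with $\operatorname{tr}\Gamma\lesssim m$ and $\Gamma_{jj}\lesssim d$. By Lemma 7, $\mathbb E\Delta_{kl}^2\lesssim\Gamma_{kk}\Gamma_{ll}/n$. Markov's inequality shows that, for each fixed $j$, with probability at least $0.9$,

$$\|\Delta\|_F\lesssim m/\sqrt n\qquad\text{and}\qquad|\Delta e_j|\lesssim\sqrt{dm/n}. \tag{7}$$

From now on $K$ is a large constant, on which no implicit constant depends, and

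$$n\ge Kdm^{3/2}\ge Km^2. \tag{8}$$

Fix $j$ and condition on a pilot sample that satisfies (7). Lemma 8 applies. Let $R$ be the set of nodes chosen before $j$. If $i\notin R$, then $A_{ij}=0$ and the estimate is exact.

For $i\in R$, let $\rho=(W_{ik})_{k\in R}$ and $u=(U_{kj})_{k\in R}$. Then

$$A_{ij}=-\hat W_{ij}+\langle\rho,u\rangle,\qquad|\rho|\lesssim\sqrt d,\qquad|u|\lesssim\sqrt{dm/n},\qquad\|U\|_F\lesssim m/\sqrt n. \tag{9}$$

By (8), we have $\|U\|_F\le1$, and hence $\|\hat W\|_F^2\lesssim m$. Also $|\hat We_j|\le|We_j|+\|W\||u|\lesssim\sqrt d$.

### B.2 The correction

**Lemma 9.** *Let $s<\infty$ and $\Lambda\ge1$. Under (7) and (8), conditionally on the pilot sample, the quantities in (2) satisfy $|a|^2\lesssim m/\Lambda$ and*

$$|\mathbb E\Phi+\mathbb E\Psi-\langle\rho,u\rangle|\lesssim\frac1K,\qquad\mathbb E\Phi^2\lesssim\frac{dm^2}\Lambda,\qquad\mathbb E\Psi^2\lesssim dm\Lambda^{s-1}.$$

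*Proof.* Put $V=(I+U_{RR})Q$, so that $\|V\|\le2$. By Lemma 8,

$$XB=\xi_R(I+U_{RR})+\sigma ZB,\qquad XBQ=\xi_RV+\sigma ZBQ,\qquad T=\xi_j+\xi_Ru+\sigma Z\hat We_j.$$

In particular, $\mathbb ET^2\lesssim d$.

**Step 1: The linear term.** We have $\operatorname{tr}P\le\|B\|_F^2/\Lambda\lesssim m/\Lambda$. Since $P$ is an orthogonal projection, $|P_{kl}|\le1$ and $\sum_lP_{kl}^2=P_{kk}$. As $s\ge2$,

$$|a_k|\le(1+\beta)\Big(1-(1-P_{kk})^s+\sum_{l\ne k}|P_{kl}|^s\Big)\le(1+\beta)(s+1)P_{kk}.$$

Thus $|a|^2\lesssim\operatorname{tr}P\lesssim\min\{d,m/\Lambda\}$. Both $\mathbb E(XBa)^2$ and $|Ba|^2$ are $\lesssim m|a|^2$. Cauchy–Schwarz and Lemma 7 give $\mathbb E\Phi^2\lesssim dm^2/\Lambda$. The mean is

$$\mathbb E\Phi=\langle(I+U_{RR})a,u\rangle.$$

**Step 2: The mean of $\Psi$.** We use the moment-cumulant formula. It expresses the expectation of a product as the sum, over all partitions of the factors, of the product of the joint cumulants of the blocks.

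The cumulant of $q$ copies of $\zeta_k$ is $1+\mathrm i^q$ times the $q$-th cumulant of $(XBQ)_k$. It vanishes for $q=1$ by centering, for $q=2$ because $1+\mathrm i^2=0$, and for $3\le q\le s$ because $\kappa_q=0$. The same holds for $\bar\zeta_k$.

So only the partition with a single block contributes to $\mathbb E[T\zeta_k^s]$. That block has at least three elements, so the Gaussian terms drop out, and

$$\mathbb E[T\zeta_k^s]=\kappa_{s+1}\sum_{l\in R}V_{lk}^su_l.$$

Hence $\mathbb E\Psi=\langle V^{\circ s}b,u\rangle$.

**Step 3: The bias.** By the definition of $a$,

$$\mathbb E\Phi+\mathbb E\Psi-\langle\rho,u\rangle=\big\langle(b-\rho)+(V^{\circ s}-Q^{\circ s})b+U_{RR}a,\ u\big\rangle.$$

Before clipping, $b$ equals $\rho+U_{RR}^T\rho$, and clipping moves no entry away from $\rho$. Thus $|b-\rho|\lesssim\sqrt d\,\|U\|_F$. The entries of $V$ and $Q$ are at most $2$ in magnitude, so

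$$\|V^{\circ s}-Q^{\circ s}\|_F\le s2^{s-1}\|V-Q\|_F\lesssim\|U\|_F.$$

Finally, $|a|,|b|\lesssim\sqrt d$. By (8) and (9), the bias is

$$\lesssim\sqrt d\,\|U\|_F\,|u|\lesssim dm^{3/2}/n\le1/K.$$

**Step 4: The second moment of $\Psi$.** By Cauchy–Schwarz, Lemma 7 and $\mathbb ET^2\lesssim d$, it suffices to prove

$$\mathbb E\Big|\sum_kb_k\zeta_k^s\Big|^2=\sum_{k,l}b_kb_l\,\mathbb E[\zeta_k^s\bar\zeta_l^s]\lesssim m\Lambda^{s-1}. \tag{10}$$

Expand each expectation over partitions. By Step 2, a partition contributes only if every block contains both a factor $\zeta_k$ and a factor $\bar\zeta_l$. It therefore has at most $s$ blocks.

A block with $x\ge1$ copies of $\zeta_k$ and $y\ge1$ copies of $\bar\zeta_l$ has cumulant $(1+\mathrm i^{x-y})M^{xy}_{kl}$, where

$$M^{11}=vV^TV+\sigma^2QB^TBQ,\qquad M^{xy}=\kappa_{x+y}(V^{\circ x})^TV^{\circ y}\quad(x+y\ge3).$$

The matrix $M^{11}$ is positive semidefinite, with norm $\lesssim\Lambda$ and trace $\lesssim m$. The other matrices have norm $\lesssim1$, because $V^{\circ x}$ is a submatrix of the Kronecker power $V^{\otimes x}$. So all of them have entries $\lesssim\Lambda$ and squared Frobenius norm $\lesssim m\Lambda$.

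The partition with one block contributes $\lesssim|b^TM^{ss}b|\lesssim d$ to (10). For a partition with $2\le q\le s$ blocks, bound $|b_kb_l|$ by a constant and $q-2$ of the block factors entrywise. Apply Cauchy–Schwarz over $(k,l)$ to the remaining two. The contribution is $\lesssim\Lambda^{q-2}\cdot m\Lambda\le m\Lambda^{s-1}$. The number of partitions depends only on $s$, which proves (10). ∎

### B.3 Proof of the upper bounds

We use the following consequence of Hoeffding's inequality. If independent estimates each have error less than $\epsilon$ with probability at least $3/4$, then the median of $O(\log d)$ of them does so with probability at least $1-d^{-3}$.

**Theorem 2.** Let $n=\lceil Kn_0\rceil$, which satisfies (8). Fix $i\ne j$ and suppose that (7) holds.

If $d\le m^{1-1/s}$, which includes $s=\infty$, then $n_0=d^2m$. By (9), the pilot alone has error $\lesssim\sqrt{d^2m/n}\le K^{-1/2}$.

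Otherwise take $\Lambda=m^{1/s}$ and average $\Phi+\Psi$ over $n$ fresh pairs of samples. Both second moments in Lemma 9 are $\lesssim n_0$. So the corrected estimate has bias and variance $\lesssim1/K$.

In either case, for large $K$, the error is below $\alpha/2$ with total probability at least $0.8$. Repeat the whole procedure $O(\log d)$ times and take entrywise medians. With probability at least $1-1/d$, all errors are below $\alpha/2$, and thresholding returns the edge set.

**Theorem 1.** Here $m=\lambda d$, so the first bound in (7) implies the second for all $j$ at once. One pilot therefore serves all entries with probability at least $0.9$. If $s=\infty$, then (9) finishes the proof with $n=\lceil Kd^2m\rceil$.

For finite $s$, take $\Lambda=(m/\log d)^{1/s}$ and $n=\lceil Km^3/\Lambda\rceil$. This satisfies (8), since $\Lambda\le\sqrt m$. Use $n$ fresh pairs of samples.

Estimate $\mathbb E\Phi$ by the sample mean. Let $\Theta$ be the error of the empirical second moment matrix of $X\hat W$. The covariance of $X\hat W$ has trace $\lesssim m$, so, as for (7), $\|\Theta\|_F\lesssim m/\sqrt n$ with probability at least $0.9$. The error of the sample mean is $a^T\Theta_{Rj}/v$. For all $(i,j)$ simultaneously, its square is $\lesssim(m/\Lambda)\,m^2/n\le1/K$.

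Estimate $\mathbb E\Psi$ by splitting the pairs into $O(\log d)$ equal blocks and taking the median of the block means. By Lemma 9, each block mean has variance

$$\lesssim\frac{dm\Lambda^{s-1}\log d}n=\frac{dm^2}{\Lambda n}\le\frac1K.$$

So with probability at least $1-1/d$, all these medians have error $\lesssim K^{-1/2}$.

The bias is $\lesssim1/K$. For large $K$, all entries of $A$ are thus estimated with error below $\alpha/2$, with probability at least $0.8-1/d\geq 2/3$. The number of samples is $O(n)=O(d^{3-1/s}(\log d)^{1/s})$. ∎

## Appendix C: No measurement noise

We prove Proposition 3.

**Lower bound.** Let $t=2\lfloor d/8\rfloor$ and $\varepsilon_c=(-1)^c$. The base graph $A_0$ has one hub, $t$ relays, one collector $g$ and $t$ targets. The edges from the hub to relay $c$, and from relay $c$ to $g$, have weight $w\varepsilon_c$. The edge from $g$ to each target has weight $w$.

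Let $u$ equal $\varepsilon_c/t$ at relay $c$, $1/(wt)$ at $g$, and zero elsewhere. For each target $j$, define an alternative as in (3). The vector $W_0u$ equals $-w$ at the hub, $1/(wt)$ at $g$, and zero elsewhere. So the alternative gains exactly the edge from the hub to $j$, and it lies in $\mathcal D(d,d)$.

Identity (4) holds with $\sigma=0$. The variable $S=\xi u$ is a function of the other coordinates of $XW_0$, and $\xi_j$ contains independent $\mathcal N(0,\sigma_c^2)$ noise. By data processing, $1+\chi^2\le\mathbb Ee^{S^2/\sigma_c^2}$. Since $S$ has mean $O(1/t)$ and is sub-Gaussian at scale $O(t^{-1/2})$, we get $\chi^2\lesssim1/t$. Lemma 4 with $t$ alternatives gives $n^*\gtrsim d\log d$.

**Upper bound.** For $n\ge d$ independent, centered, isotropic sub-Gaussian vectors in $\mathbb R^d$, the empirical second moment matrix is within $O(\sqrt{d/n})$ of $I$ in operator norm, with probability at least $1-2e^{-d}$ (Vershynin, 2018, Theorem 4.6.1). The constant depends only on the sub-Gaussian norm. Apply this to $\xi/\sqrt v$ with $n=\lceil Kd\rceil$. By Lemma 8, the pilot finds a topological order with that probability.

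On $n$ fresh samples, regress $X_j$ on its predecessors $X_R$ by least squares. Let $\Xi$ be the $n\times d$ matrix of inputs. Since $X_R=\xi_RW_{RR}^{-1}$, the error vector is

$$W_{RR}(\Xi_R^T\Xi_R)^{-1}\Xi_R^T\Xi_j.$$

By the same theorem, $\Xi_R^T\Xi_R\succeq(vn/2)I$ with probability at least $1-2e^{-d}$. Given such a $\Xi_R$, entry $i$ of the error has mean zero and variance at most $2|W_{i,:}|^2/n\lesssim1/K$. So for large $K$, each entry has error below $\alpha/2$ with probability at least $3/4$. Entrywise medians over $O(\log d)$ repetitions, followed by thresholding, complete the proof. ∎
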